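# A sharp threshold for radial variational inference beyond log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial variational inference replaces a target $\pi\propto\exp(-V)$ on $\mathbb R^d$ by the closest radially symmetric distribution. Ghafourpour, Chewi, Figalli and Pooladian proved guarantees for strongly log-concave targets and asked whether log-concavity can be lifted. We determine how far it can be lifted at no cost, and what it costs to go further. Suppose that $V$ is smooth, is strongly convex outside a ball of radius $R$, and has curvature at least $-\beta(d-1)/R^2$ inside. Up to an additive $\log d$, the optimal number of first-order queries for an objective gap $\varepsilon^2$ is of order $\varepsilon^{-2}$ if $\beta<1$, of order $d^{1/3}\varepsilon^{-2}$ if $\beta=1$, and of order $d\varepsilon^{-2}$ if $\beta>1$. For learning the radial transport map, the three rates are $\varepsilon^{-2}$, $d^{2/3}\varepsilon^{-2}$ and $d^3\varepsilon^{-4}$. The lower bounds hold for all adaptive randomized algorithms and every inverse-polynomial accuracy, even when $V$ has a single critical point.

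## 1 Introduction

Variational inference (VI) approximates a posterior $\pi\propto\exp(-V)$ by a member of a tractable family. Ghafourpour et al. (2026) proposed to use the family $\mathcal C_{\rm rad}$ of radially symmetric distributions, that is, to compute
$$\pi^\star_{\rm rad}:=\operatorname*{arg\,min}_{\mu\in\mathcal C_{\rm rad}}\mathrm{KL}(\mu\,\|\,\pi).$$
Their algorithm, `radVI`, runs projected gradient descent over radial transport maps. For smooth and strongly convex $V$, their iteration bound is essentially dimension-free when expectations are computed exactly (their Theorem 4.3). It is linear in $d$ when expectations are estimated from gradients of $V$ (their Theorem 4.6). Nylöf et al. (2026) have since given an accelerated method, also for log-concave targets.

Radial VI is meant to capture non-Gaussian tails, and one of its main test cases, the Student-$t$ distribution, is not log-concave. Ghafourpour et al. therefore close by asking for guarantees without log-concavity. In sampling, dropping that assumption is expensive. One obtains stationarity guarantees (Balasubramanian et al., 2022) or mixing bounds that are exponential in the amount of non-convexity (Eberle, 2016; Ma et al., 2019), and exponentially many queries can be necessary (He and Zhang, 2025).

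The nearest lower bounds concern other tasks with log-concave targets. Park et al. (2026) show that Gaussian VI requires a number of queries nearly linear in the condition number. Ge et al. (2020) show that estimating a normalizing constant requires $d^{1-o(1)}/\varepsilon^{2-o(1)}$ queries. Neither result indicates what non-convexity costs in radial VI.

### 1.1 Contributions

We answer the question for potentials that are strongly convex outside a ball, as in Ma et al. (2019). If the ball has radius $R$ and $\nabla^2V\succeq-\beta_VI$ inside it, the answer is governed by
$$\beta:=\beta_VR^2/(d-1).$$
For fixed $\beta$ and fixed conditioning, the optimal numbers of queries have the following orders. In the first column, our upper bounds have an additional term $\log d$.

| Goal | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Objective gap $\varepsilon^2$, or total variation error $\varepsilon$ | $\varepsilon^{-2}$ | $d^{1/3}\varepsilon^{-2}$ | $d\,\varepsilon^{-2}$ |
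| $L^2$ error $\varepsilon$ for the transport map | $\varepsilon^{-2}$ | $d^{2/3}\varepsilon^{-2}$ | $d^{3}\varepsilon^{-4}$ |

Thus radial VI can be solved globally at polynomial cost without log-concavity. However, for $\beta>1$ no algorithm retains the linear dependence on $d$ in Theorem 4.6 of Ghafourpour et al.

In Section 3, we state these results. For the objective gap we resolve the whole transition, which takes place in the window $|\beta-1|\lesssim d^{-1/3}$. We also find the optimal dependence on the smoothness constant when $\beta$ is as large as smoothness permits.

In Section 4, we give one algorithm that attains all six rates.

In Section 5, we construct the hard targets. The same construction shows that $\Omega(d/\varepsilon^2)$ queries are needed for small smooth perturbations of the Student-$t$ distribution. We also show that above the threshold, the gradient flow underlying `radVI` can take time $e^{\Omega(d)}$.

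### Notation

We assume $d\ge3$ and write $n:=d-1$, $r=\|x\|$ and $\rho:=\mathcal N(0,I)$. The uniform distribution on $S^{d-1}$ is $\mathsf{Unif}$. Unless stated otherwise, the constants $c,C,d_0,\varepsilon_0$ and those implicit in $\lesssim,\gtrsim,\asymp$ are positive and depend only on the fixed parameters $\ell,L,q$ introduced below.

## 2 Background

### 2.1 Reduction to the radius

Define
$$\overline V(r):=\int V(r\theta)\,\mathsf{Unif}(\mathrm d\theta),\qquad F(r):=\overline V(r)-n\log r .$$
A radial measure gives $V$ and $\overline V(\|\cdot\|)$ the same integral. Hence $\pi^\star_{\rm rad}\propto\exp(-\overline V(\|\cdot\|))$, as in Proposition 3.3 of Ghafourpour et al., and
$$\mathrm{KL}(\mu\,\|\,\pi)-\mathrm{KL}(\pi^\star_{\rm rad}\,\|\,\pi)=\mathrm{KL}(\mu\,\|\,\pi^\star_{\rm rad})\qquad(\mu\in\mathcal C_{\rm rad}).\tag{1}$$
Under $\pi^\star_{\rm rad}$, the radius has law $p^\star\propto e^{-F}$ on $(0,\infty)$.

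The quantities $\mathrm{KL}$, $\mathrm{TV}$ and $W_2$ between radial measures equal those between the laws of their radii, so we identify a radial measure with the law of its radius. Moreover, if $T$ and $T^\star_{\rm rad}$ are the optimal maps from $\rho$ to $\mu\in\mathcal C_{\rm rad}$ and to $\pi^\star_{\rm rad}$, then
$$W_2(\mu,\pi^\star_{\rm rad})=\|T-T^\star_{\rm rad}\|_{L^2(\rho)}.$$

### 2.2 Query model

A query at $x$ returns $V(x)$ and $\nabla V(x)$ exactly. An algorithm may be randomized and adaptive, knows the class of potentials, and outputs some $\hat\mu\in\mathcal C_{\rm rad}$.

Let $\mathsf N_{\rm KL}$ be the least query budget with which the gap (1) of $\hat\mu$ is at most $\varepsilon^2$ with probability at least $2/3$, for every potential in the class. Define $\mathsf N_{\rm TV}$ and $\mathsf N_{W}$ in the same way, for the goals $\mathrm{TV}(\hat\mu,\pi^\star_{\rm rad})\le\varepsilon$ and $W_2(\hat\mu,\pi^\star_{\rm rad})\le\varepsilon$. Pinsker's inequality gives $\mathsf N_{\rm TV}\le\mathsf N_{\rm KL}$.

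## 3 Setup and theoretical results

We rescale space so that $R=\sqrt n$, and fix $0<\ell<1<L$. For $\beta\in[0,L]$, let $\mathcal V_\beta$ be the class of potentials with Lipschitz gradient such that $\nabla V(0)=0$ and, almost everywhere,
$$-\beta I\preceq\nabla^2V(x)\preceq LI\ \ \text{ if }\|x\|\le R,\qquad \ell I\preceq\nabla^2V(x)\preceq LI\ \ \text{ if }\|x\|>R.\tag{NC}$$

**Remark 3.1.** The condition $\nabla V(0)=0$ is a normalization, since linear terms do not affect $\overline V$. In the original units, $\ell<1<L$ reads $\sqrt{n/L_V}<R<\sqrt{n/\ell_V}$, where $\ell_V$ and $L_V$ are the convexity and smoothness constants. This is the range of radii at which a well-conditioned target can concentrate.

### 3.1 Width of the radial minimizer

The term $-n\log r$ adds $n/r^2$ to the curvature of $F$. This effect is well known (see, e.g., Bobkov, 2003). Here it offsets negative curvature up to $\beta=1$. Define $s=s(\beta,d)$ by
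$$s^2:=\begin{cases}(1-\beta)^{-1},&\beta\le1-n^{-1/3},\\ n^{1/3},&|\beta-1|\le n^{-1/3},\\ (\beta-1)^2\,n,&\beta\ge1+n^{-1/3}.\end{cases}$$
Note that $1\le s\le LR$. The next proposition shows that $p^\star$ has width $O(s)$. It is proved in Appendix A.

**Proposition 3.2 (Width of the radial minimizer).** *Let $V\in\mathcal V_\beta$, let $r_\star$ be a global minimizer of $F$, and put $w:=4Ls/\ell$.*

1. *We have $r_\star\in[R/\sqrt L,R/\sqrt\ell]$. If $|r-r_\star|\ge w$, then $\operatorname{sign}(r-r_\star)F'(r)\ge|r-r_\star|/w^2$.*
2. *For all $u\ge0$, $p^\star(|r-r_\star|\ge uw)\le Ce^{-cu^2}$, with universal constants.*
3. *If $\beta\le1$, then $p^\star$ satisfies a log-Sobolev inequality with constant $O(s^2)$, and $W_2^2(p,p^\star)\lesssim s^2\,\mathrm{KL}(p\,\|\,p^\star)$ for all $p$.*

### 3.2 Optimal query complexity

Fix $q\ge1$. The lower bounds below assume $d\ge d_0$ and $d^{-q}\le\varepsilon\le\varepsilon_0$. The upper bounds hold for all $\varepsilon\in(0,1]$.

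**Theorem 3.3 (Learning the distribution).** *For the class $\mathcal V_\beta$, uniformly over $\beta\in[0,L]$,*
$$\frac{s^2}{\varepsilon^2}\lesssim\mathsf N_{\rm TV}\le\mathsf N_{\rm KL}\lesssim\frac{s^2}{\varepsilon^2}+\log d .$$

**Theorem 3.4 (Learning the map).** *For the class $\mathcal V_\beta$, uniformly over $\beta\in[0,1]$,*
$$\frac{s^4}{\varepsilon^2}\lesssim\mathsf N_W\lesssim\frac{s^4}{\varepsilon^2}+\log d .$$
*For fixed $\beta\in(1,L]$, we have $\mathsf N_W\asymp d^3/\varepsilon^4$, where all constants may also depend on $\beta$.*

The rates have a common explanation. With $N$ queries, the slope of $F$ can be learned to within about $N^{-1/2}$, and no better. A slope error $\delta$ changes $p^\star$ by $\delta s$ in total variation and moves its mean by $\delta s^2$. For $\beta>1$, the law $p^\star$ may also have two modes at distance of order $\sqrt d$. The error then carries mass $\delta\sqrt d$ across the gap, which costs $\delta d^{3/2}$ in $W_2^2$.

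When $\beta=L$, nothing except smoothness is assumed inside the ball. In this case we can also track $L$.

**Theorem 3.5 (Far above the threshold).** *If $\beta=L\ge4$ and $L/\varepsilon\le d^q$, then $\mathsf N_{\rm TV}\asymp\mathsf N_{\rm KL}\asymp L^2d/\varepsilon^2$, where all constants depend only on $\ell$ and $q$.*

The upper bounds in these theorems are proved in Appendix B, and the lower bounds in Appendix C.

## 4 Locate then integrate

A query at $r\theta$, with $\theta\sim\mathsf{Unif}$, gives
$$Y(r):=\langle\nabla V(r\theta),\theta\rangle .$$
This is a $2Lr$-Lipschitz function of $\theta$, and the spectral gap of $S^{d-1}$ is $n$. Therefore, with no use of convexity,
$$\mathbb E\,Y(r)=\overline V'(r),\qquad\operatorname{Var}Y(r)\le4L^2r^2/n.\tag{2}$$

Our algorithm finds the bulk of $p^\star$ by noisy bisection and then integrates $Y$ across it. The second stage is thermodynamic integration (Kirkwood, 1935) along the radius. Each evaluation of $Y$ uses a fresh direction.

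> **Algorithm 1.**
>
> **Input:** access to $\nabla V$, the width $w=4Ls/\ell$, and a tolerance $\xi\in(0,1]$.
>
> **Locate.** Start from $[R/\sqrt L,R/\sqrt\ell]$. While the current interval has length $\Delta>4w$:
> 1. Average $\lceil640L^2w^3/(\ell\Delta)\rceil$ copies of $Y(r)-n/r$ at its midpoint $r$.
> 2. Discard its right quarter if the average is positive, and its left quarter otherwise.
>
> Let $\hat r$ be the midpoint of the final interval.
>
> **Integrate.** Put $J:=\lceil C_1\sqrt{\log(2/\xi)}\rceil$, with $C_1$ a large universal constant, and $\mathcal I:=[\hat r-Jw,\hat r+Jw]\cap(0,\infty)$.
> 1. For $1\le j\le J$, split each block $B_j^\pm:=\{r>0:(j-1)w\le\pm(r-\hat r)\le jw\}$ into $N_j:=\lceil w^2/(\xi j)^2\rceil$ equal cells.
> 2. Evaluate $Y$ once at the midpoint of each cell.
> 3. Let $\widehat V$ be the continuous piecewise linear function on $\mathcal I$ with these slopes and $\widehat V(\hat r)=0$.
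>
> **Return:** $\hat p(r)\propto r^ne^{-\widehat V(r)}\mathbf 1_{\mathcal I}(r)$.

The output is an explicit one-dimensional density. The corresponding transport map is obtained by matching its quantiles with those of the chi distribution.

**Theorem 4.1 (Guarantee for Algorithm 1).** *For $V\in\mathcal V_\beta$, Algorithm 1 makes $O(s^2/\xi^2+\log d)$ queries. With probability at least $4/5$,*
$$\chi^2(\hat p\,\|\,p^\star)\lesssim\xi^2\qquad\text{and}\qquad W_2^2(\hat p,p^\star)\lesssim s^2\xi .$$

## 5 Hard targets

### 5.1 Hiding a spherical mean

The oracle is exact, so we must show that the noise in (2) cannot be avoided by a better choice of queries. A natural attempt is a perturbation $\langle\theta,M\theta\rangle$, with $M$ a shifted Wigner matrix, as in lower bounds for trace estimation (Jiang et al., 2021). However, $d$ gradients reveal $M$, and we need bounds as large as $d^3/\varepsilon^4$.

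We instead take $M$ of size $d^k\times d^k$ and use
$$g(\theta)=\langle\theta^{\otimes k},M\theta^{\otimes k}\rangle .$$
A query still reveals at most one matrix–vector product. The derivatives of $g$ are controlled by an injective tensor norm, which is of order $\sqrt d$ for every fixed $k$. Squares of feature maps also underlie the quadrature lower bounds of Hinrichs et al. (2021).

**Lemma 5.1 (Reduction to tilts).** *For every $q'\ge1$ there is $K=K(q')$ such that the following holds for all large $d$ and all $\delta\in[d^{-q'},1]$. Let $v(\|x\|)$ be a $C^1$ potential, let $a$ be smooth and zero near the origin, and set*
$$p_t(r)\propto r^ne^{-v(r)-ta(r)} .$$
*Let $\mathcal H$ consist of the potentials $v(r)+a(r)g(x)$, where $g$ is smooth away from $0$, is homogeneous of degree zero, and satisfies*
$$|g|+r\|\nabla g\|+r^2\|\nabla^2g\|_{\rm op}\le K\sqrt d.\tag{3}$$
*Assume that these potentials are normalizable. Let $\mathsf d$ be $\mathrm{TV}$ or $W_2$, and suppose that*
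$$\mathsf d(p_t,p_{t'})>2\varepsilon\quad\text{whenever }t,-t'\in[\delta/2,2\delta].\tag{4}$$
*Then accuracy $\varepsilon$ in $\mathsf d$ on the class $\mathcal H$ requires at least $1/(16\delta^2)$ queries.*

### 5.2 Targets at the threshold

Near $\beta=1$, a wide radial law uses all the negative curvature that (NC) allows. The perturbation must therefore leave the radial curvature unchanged. We achieve this by making it homogeneous of degree one.

Let $\tau:=\min\{1-\ell,L-1\}/8$ and $r_0:=(1-\tau)R$. Call a $C^{1,1}$ profile $v$ *admissible* if

- $v'(r)=r$ for $r\ge R$;
- $-\min\{\beta,2\}\le v''\le0$ on $(r_0,R)$;
- $v'(r)/r$ is constant on $(0,r_0]$.

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$, and put
$$a(r):=\gamma\,r\,\varphi(r/R).\tag{5}$$

**Lemma 5.2.** *There is $\gamma=\gamma(\ell,L,K)>0$ such that $\mathcal H\subset\mathcal V_\beta$ for every admissible $v$. Moreover, every $V\in\mathcal H$ satisfies $\langle\nabla V(x),x\rangle\ge\ell\|x\|^2$, and its Hessian has at most one negative eigenvalue.*

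In particular, our hard targets are unimodal. We use two admissible profiles. For the first, $v(r)-n\log r$ is nearly flat on an interval of length of order $s$. For the second, which exists when $\beta>1$, it has two wells.

### 5.3 Heavy-tailed targets

The obstruction is present near any radial target whose radius does not concentrate.

**Proposition 5.3 (Local lower bound).** *For each $d$, let $v(\|x\|)$ be a $C^1$ potential, and suppose that under $p_0\propto r^ne^{-v}$ the ratio $r/R$ converges in law as $d\to\infty$. Fix $\psi\in C_c^\infty((0,\infty);[0,1])$ with positive variance under the limit. Consider the potentials $v(\|x\|)+W(x)$, where $W$ is smooth, $\|\nabla^2W\|_{\rm op}\le\lambda$, and $W(x)=0$ unless $\|x\|/R\in\operatorname{supp}\psi$.*

*If $d\ge d_0$, $\varepsilon\le\varepsilon_0$ and $1/R\le\lambda\le\varepsilon d^q$, then $\mathsf N_{\rm TV}\gtrsim\lambda^2d/\varepsilon^2$ for this class. The constants depend only on $q$, $\psi$ and the sequence of profiles.*

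For the Student-$t$ distribution with a fixed number $\nu$ of degrees of freedom, $r/R$ converges to $\sqrt{\nu/\chi^2_\nu}$. The proposition thus applies with any nonzero $\psi$ and any fixed $\lambda>0$.

### 5.4 The gradient flow

The continuous-time limit of `radVI`, with exact gradients and no basis truncation, is the Wasserstein gradient flow $(\mu_T)_{T\ge0}$ of (1). Along it, the radius follows
$$\mathrm dr_T=-F'(r_T)\,\mathrm dT+\sqrt2\,\mathrm dB_T .$$
A classical metastability argument shows that the flow has the same threshold, with a much higher cost above it.

**Proposition 5.4 (Threshold for the flow).** *If $\beta\le1$, the gap (1) of $\mu_T$ is at most $e^{-cT/s^2}$ times that of $\mu_0$, for every $V\in\mathcal V_\beta$. For fixed $\beta>1$ and large $d$, there is $V\in\mathcal V_\beta$ for which the flow started at $\rho$ satisfies $\mathrm{TV}(\mu_T,\pi^\star_{\rm rad})\ge c$ for all $T\le e^{cd}$, where $c$ may depend on $\beta$.*

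## 6 Conclusion

Radial VI remains essentially dimension-free until the negative curvature of $V$ reaches $(d-1)/R^2$, the curvature supplied by the volume of spheres. Beyond this point its cost is a polynomial in $d$, which we have determined. Direct integration attains that cost, whereas the gradient flow can take exponential time. We have not tracked the dependence on $L/\ell$ near the threshold, and we have not resolved how $\mathsf N_W$ passes from $d^{2/3}/\varepsilon^2$ to $d^3/\varepsilon^4$ when $\beta-1$ is positive and tends to zero.

## A Proof of Proposition 3.2

The function $\overline V(\|x\|)$ is the average of $V(Ox)$ over orthogonal matrices $O$, so it satisfies (NC). Its Hessian has eigenvalues $\overline V''(r)$ and $\overline V'(r)/r$. It follows that
$$|\overline V''|\le L,\qquad\overline V'(r)\le Lr,\qquad\overline V'(r)\ge\ell r\ \text{ for }r>R.\tag{6}$$
Since $n/r^2\ge1+2(R-r)/R$ by convexity, we also have, almost everywhere,
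$$F''(r)\ge1-\beta+\frac{2(R-r)}R\ \text{ for }r<R,\qquad F''(r)\ge\ell\ \text{ for }r>R.\tag{7}$$

**Part 1.** By (6), $F'<0$ below $R/\sqrt L$ and $F'>0$ above $R/\sqrt\ell$. This locates $r_\star$. As $F'(r_\star)=0$, it remains to prove that
$$F'(r')-F'(r)\ge(r'-r)/w^2\qquad\text{whenever }r'-r\ge w.$$
If $\beta\le1-n^{-1/3}$, then (7) gives $F''\ge\ell/s^2\ge1/w^2$, which suffices.

Otherwise, let $\eta:=\max\{\beta-1,n^{-1/3}\}$ and $c_0:=\ell/L$. Then $s=\eta R$, $\eta\le L$ and $\eta s^2=\eta^3n\ge1$. By (7), $F''\ge-\eta$ on $[R-s,R]\cap(0,\infty)$ and $F''\ge c_0\eta$ elsewhere. For $r'-r\ge w=4s/c_0$, we obtain
$$F'(r')-F'(r)\ge c_0\eta\,(r'-r)-2\eta s\ge\frac{c_0\eta}2\,(r'-r)\ge\frac{r'-r}{w^2}.$$

**Part 2.** Let $m_j$ be the mass of $[r_\star+jw,r_\star+(j+1)w]$ under $p^\star$. For $j\ge1$ and $r$ in this interval, Part 1 gives $F(r+w)-F(r)\ge j$. Hence $m_{j+1}\le e^{-j}m_j$, and so $m_j\le e^{-j(j-1)/2}$. The same argument applies to the left of $r_\star$, with the density extended by zero to $r\le0$. Summing over $j$ proves the claim.

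**Part 3.** For $\beta\le1$, (7) gives $F''\ge0$ everywhere and $F''\ge\ell/s^2$ outside $[R-s,R]$. Since $\cos1>1/2$, the function
$$F(r)-\frac\ell2\cos\Bigl(\frac{r-R}s\Bigr)$$
is $\ell/(4s^2)$-strongly convex. It differs from $F$ by a function of oscillation at most $1$.

We conclude by three standard results (see Bakry et al., 2014). An $\alpha$-strongly log-concave measure has log-Sobolev constant at most $1/\alpha$ (Bakry–Émery). A perturbation of the potential with oscillation $\omega$ multiplies this constant by at most $e^\omega$ (Holley–Stroock). A log-Sobolev constant $C_{\rm LS}$ implies $W_2^2\le2C_{\rm LS}\,\mathrm{KL}$ (Otto–Villani). ∎

## B Omitted proofs from Section 4

### B.1 Proof of Theorem 4.1

**Step 1: Locate the bulk.** Suppose that the current interval contains $r_\star$. A round can discard $r_\star$ only if its distance to the midpoint is at least $\Delta/4\ge w$. In that case, by Proposition 3.2(1), $F'$ at the midpoint has the sign that retains $r_\star$ and has magnitude at least $\Delta/(4w^2)$.

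By (2), each sample has variance at most $4L^2/\ell$. Chebyshev's inequality bounds the probability of a wrong sign by
$$\frac{4L^2}\ell\cdot\frac{\ell\Delta}{640L^2w^3}\cdot\frac{16w^4}{\Delta^2}=\frac w{10\Delta}.$$
The lengths $\Delta$ exceed $4w$ and decrease by the factor $3/4$, so the sum of $w/\Delta$ over all rounds is at most $1$. This stage therefore uses $O(w^2+\log d)$ queries, and $|\hat r-r_\star|\le2w$ with probability at least $9/10$.

Condition on such a value of $\hat r$, and let $j(r):=1+\lfloor|r-\hat r|/w\rfloor$. For $C_1$ large enough, Proposition 3.2(2) gives
$$\mathbb E_{p^\star}\,j(r)^8\lesssim1,\qquad p^\star(\mathcal I^c)\le\xi^2/2.\tag{8}$$

**Step 2: Control the error in the potential.** The second stage uses at most $2\sum_jN_j\lesssim w^2/\xi^2$ queries. Put $\mathcal E:=\widehat V-\overline V+\overline V(\hat r)$, so that $\mathcal E(\hat r)=0$. Let $E_j^\pm$ be the oscillation of $\mathcal E$ on $B_j^\pm$, taken to be zero if the block is empty.

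On a cell of $B_j^\pm$ with midpoint $r_i$ and length $h\le w/N_j$,
$$\mathcal E'(r)=\bigl(Y(r_i)-\overline V'(r_i)\bigr)+\bigl(\overline V'(r_i)-\overline V'(r)\bigr).$$
The first terms are independent and centered. Since $w\lesssim R$, we have $r_i\lesssim jR$, so their variances are $O(j^2)$ by (2). The second term is at most $Lh$ in absolute value by (6). Doob's maximal inequality now gives
$$\mathbb E\,E_j^\pm\lesssim jh\sqrt{N_j}+Lhw\le\frac{jw}{\sqrt{N_j}}+\frac{Lw^2}{N_j}\lesssim\xi j^2.\tag{9}$$
Thus $\Xi:=\sum_{j,\pm}E_j^\pm/j^4$ has mean $O(\xi)$. By Markov's inequality, $\Xi\lesssim\xi$ with probability at least $9/10$. On this event, summing the oscillations between $\hat r$ and $r$ yields
$$|\mathcal E(r)|\le\Xi\,j(r)^4\lesssim\xi\,j(r)^4\qquad(r\in\mathcal I).$$
In particular, $\sup_{\mathcal I}|\mathcal E|\lesssim\xi J^4\lesssim1$.

**Step 3: Compare the densities.** Let $u:=e^{-\mathcal E}\mathbf 1_{\mathcal I}$, so that $\hat p/p^\star=u/\mathbb E_{p^\star}u$. Step 2 and (8) give $\mathbb E_{p^\star}u\gtrsim1$ and $|u-1|\lesssim\xi j(r)^4+\mathbf 1_{\mathcal I^c}$. Therefore
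$$\chi^2(\hat p\,\|\,p^\star)\le\frac{\mathbb E_{p^\star}(u-1)^2}{(\mathbb E_{p^\star}u)^2}\lesssim\xi^2 .$$
The weighted total variation bound (Villani, 2009, Theorem 6.15) and the Cauchy–Schwarz inequality then give
$$W_2^2(\hat p,p^\star)\le2\int(r-\hat r)^2\,|\hat p-p^\star|\,\mathrm dr\le2\sqrt{\mathbb E_{p^\star}(r-\hat r)^4\;\chi^2(\hat p\,\|\,p^\star)}\lesssim w^2\xi .\qquad∎$$

### B.2 Upper bounds in Theorems 3.3–3.5

For Theorem 3.3, take $\xi=c\varepsilon$ and use $\mathrm{KL}\le\chi^2$.

For Theorem 3.4 with $\beta\le1$, take $\xi=c\varepsilon/s$ and apply Proposition 3.2(3). For $\beta>1$, take $\xi=c\varepsilon^2/s^2$ and use the second bound of Theorem 4.1. The cost is $O(s^6/\varepsilon^4+\log d)=O(d^3/\varepsilon^4)$.

For Theorem 3.5, skip the first stage and set
$$\hat r=0,\qquad w=2R/\sqrt\ell,\qquad N_j=\lceil L^2w^2/(\xi j)^2\rceil .$$
By (6), $F'(r)\ge3\ell r/4\ge r/w^2$ for $r\ge w$. The proof of Proposition 3.2(2) then gives (8) with universal constants. On $B_j^+$, the variance in (2) is at most $16L^2j^2/\ell$. With constants depending only on $\ell$, estimate (9) becomes
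$$\mathbb E\,E_j^+\lesssim\frac{Ljw}{\sqrt{N_j}}+\frac{Lw^2}{N_j}\lesssim\xi j^2 .$$
The rest of the proof is unchanged. With $\xi=c\varepsilon$, the cost is $O(L^2d/\varepsilon^2)$. ∎

## C Omitted proofs from Section 5

### C.1 Proof of Lemma 5.1

Fix an integer $k>2q'$. Let $X$ be a $d^k\times d^k$ matrix of independent standard Gaussians, which we also view as a tensor of order $2k$. Let $\sigma$ be an independent uniform sign. With $\theta=x/\|x\|$, define
$$M:=\sigma\delta I+\tfrac12(X+X^\top),\qquad g(x):=\langle\theta^{\otimes k},M\theta^{\otimes k}\rangle=\sigma\delta+\langle X,\theta^{\otimes2k}\rangle ,$$
and let $V:=v+ag$.

**Step 1: The potential belongs to $\mathcal H$.** Let $\|X\|_{\rm inj}$ be the maximum of $|\langle X,u_1\otimes\cdots\otimes u_{2k}\rangle|$ over unit vectors $u_i$. Restricting each $u_i$ to a $1/(4k)$-net of the sphere loses at most a factor $2$, and such a net can be chosen with at most $(9k)^d$ points. Each pairing is a standard Gaussian, so a union bound gives $\|X\|_{\rm inj}\le C_k\sqrt d$ with probability at least $0.99$.

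On the unit sphere, the polynomial $P(x)=\langle X,x^{\otimes2k}\rangle$ and its first two derivatives have norm at most $4k^2\|X\|_{\rm inj}$. Since $g=\sigma\delta+P/\|x\|^{2k}$, the product rule and homogeneity give (3), with $K$ depending only on $k$.

**Step 2: Its spherical mean determines $\sigma$.** We have $\overline V=v+ta$, where $t=\sigma\delta+\zeta$ and $\zeta:=\langle X,\int\theta^{\otimes2k}\,\mathsf{Unif}(\mathrm d\theta)\rangle$. The variable $\zeta$ is a centered Gaussian. For independent $\theta,\theta'\sim\mathsf{Unif}$,
$$\operatorname{Var}\zeta=\mathbb E\langle\theta,\theta'\rangle^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\Bigl(\frac{2k}d\Bigr)^k=o(\delta^2).$$
Hence, for large $d$, $\sigma t\in[\delta/2,2\delta]$ with probability at least $0.99$.

By (4), no output is within $\varepsilon$ of both $\{p_t:t\in[\delta/2,2\delta]\}$ and $\{p_t:-t\in[\delta/2,2\delta]\}$. Thus an algorithm with budget $N$ that is accurate on $\mathcal H$ yields a guess of $\sigma$ that is correct with probability at least $0.98\cdot\frac23>0.65$.

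**Step 3: Each query carries little information.** Write $\Phi(x):=\theta^{\otimes k}$. Then $g=\langle\Phi,M\Phi\rangle$ and $\nabla g=2(D\Phi)^\top M\Phi$. A query at $x\neq0$ can therefore be answered from the single product $M\Phi(x)$, and a query at $0$ needs none.

We now use the usual conditioning argument for Wigner matrices (see, e.g., Simchowitz et al., 2018). Fix the internal randomness of the algorithm. By linearity, we may assume that it multiplies $M$ by at most $N$ adaptively chosen orthonormal vectors $u_1,u_2,\dots$.

In any fixed orthonormal basis, the entries of $\frac12(X+X^\top)$ on and above the diagonal are independent centered Gaussians, with variance $1$ on the diagonal and $1/2$ off it. By induction, given $\sigma$ and the first $i-1$ answers, the compression of $M$ to $\{u_1,\dots,u_{i-1}\}^\perp$ is $\sigma\delta I$ plus a matrix of the same type. Consequently, under this conditioning:

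- the components of $Mu_i$ along $u_1,\dots,u_{i-1}$ are already known, by symmetry of $M$;
- the component along $u_i$ has law $\mathcal N(\sigma\delta,1)$;
- the remaining components are independent of it, and their law does not depend on $\sigma$.

By the chain rule, the KL divergence between the laws of the transcript under $\sigma=1$ and $\sigma=-1$ is at most $2N\delta^2$. By Pinsker's inequality, any guess of $\sigma$ is correct with probability at most $\frac12+\frac12\delta\sqrt N$. Comparing with Step 2 gives $\delta\sqrt N\ge0.3$. ∎

### C.2 Proof of Lemma 5.2

Let $W:=a(r)g(x)$. The product rule and (3) give
$$\|\nabla^2W\|_{\rm op}\le3K\sqrt d\,\Bigl(|a''|+\frac{|a'|}r+\frac{|a|}{r^2}\Bigr).\tag{10}$$
For the choice (5), the bracket is $O(\gamma/R)$. We fix $\gamma$ so that $\|\nabla^2W\|_{\rm op}\le4\tau$.

On $[r_0,R]$, admissibility gives $0\le v'(r)-r\le3(R-r)\le3\tau R$. It follows that $1\le v'(r)/r\le1+4\tau$ for all $r>0$. Note also that $[1-8\tau,1+8\tau]\subset[\ell,L]$.

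For $r<r_0$, the Hessian of $v(\|x\|)$ is $(v'(r)/r)I$. Hence $\ell I\preceq\nabla^2V\preceq LI$ there.

For $r>r_0$, the function $W$ is homogeneous of degree one, so $\nabla^2W(x)\,x=0$. Thus $x$ is an eigenvector of $\nabla^2V(x)$ with eigenvalue exactly $v''(r)$. This eigenvalue lies in $[-\beta,0]$ for $r<R$ and equals $1$ for $r>R$. The other eigenvalues are within $4\tau$ of $v'(r)/r$, so they lie in $[\ell,L]$. This proves (NC) and the claim about negative eigenvalues.

Finally, $\nabla W(0)=0$ gives $\|\nabla W(x)\|\le4\tau r$. Hence $\langle\nabla V(x),x\rangle\ge(1-4\tau)r^2\ge\ell r^2$. ∎

### C.3 Lower bounds in Theorems 3.3 and 3.4

We apply Lemma 5.1 with $q'=2q+2$, an admissible $v$, and the function $a$ from (5). By Lemma 5.2, only (4) needs to be checked.

Write $F_0(r):=v(r)-n\log r$. Admissibility implies $F_0'(R)=0$ and $F_0''\ge1$ outside $[r_0,R]$. Since $\tau\le1/8$,
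$$1\le n/r^2\le1+3(R-r)/R\le2\qquad(r_0\le r\le R).\tag{11}$$

**Step 1: The effect of a tilt.** Both of our profiles will have the following property.

> (P) The point $R$ is a global minimizer of $F_0$, and there are intervals $U_1,U_2\subset[r_0,R]\cap[R-s,R]$, with $U_1$ to the left of $U_2$, such that $\operatorname{dist}(U_1,U_2)\gtrsim s$ and $p_0(U_1),p_0(U_2)\gtrsim1$.

Assume (P), and let $\delta\le1/s$ and $|t|\le2\delta$. The function $a$ is $O(1)$-Lipschitz, so $|t|\,|a(r)-a(R)|\lesssim|r-R|/s$. Proposition 3.2(2), applied to $v(\|\cdot\|)\in\mathcal V_\beta$, then gives $\mathbb E_{p_0}e^{-t(a-a(R))}\asymp1$. Therefore
$$p_t(r)\asymp p_0(r)\qquad\text{for }|r-R|\le s.\tag{12}$$

Let $f$ be a nondecreasing function of at most linear growth, and let $r,r'$ be independent draws from $p_t$. Then
$$-\frac{\mathrm d}{\mathrm dt}\mathbb E_{p_t}f=\operatorname{Cov}_{p_t}(f,a)=\tfrac12\,\mathbb E\bigl[(f(r)-f(r'))(a(r)-a(r'))\bigr].$$
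The integrand is nonnegative because $a$ is nondecreasing, and $a'=\gamma$ on $[r_0,R]$. We restrict the expectation to pairs with one point in each $U_i$, use (12), and integrate in $t$. For $t,-t'\in[\delta/2,2\delta]$, this gives
$$\mathbb E_{p_{t'}}f-\mathbb E_{p_t}f\gtrsim\delta s\,\Bigl(\inf_{U_2}f-\sup_{U_1}f\Bigr).\tag{13}$$

**Step 2: A flat profile.** Choose $v''(r):=-\min\{\beta,n/r^2\}$ on $(r_0,R)$, which is admissible by (11). Then $F_0''=(n/r^2-\beta)_+$ on this interval. Hence $F_0$ is convex and is minimized at $R$.

Let $s':=\tau s/L$, so that $s'\le\tau R$ and $s'\le s/3$. On $[R-s',R]$, (11) gives
$$F_0''\le(1-\beta+s/R)_+\le2/s^2 .$$
For the last inequality, if $\beta\ge1+n^{-1/3}$ then $s/R=\beta-1$ and the middle term vanishes. Otherwise, $1-\beta\le s^{-2}$ and $s^3\le R$. It follows that $F_0\le F_0(R)+1$ on $[R-s',R]$.

By Proposition 3.2(2), half of the mass of $p_0$ lies within $O(s)$ of its mode $R$, so $p_0(R)\gtrsim1/s$. Thus $p_0\gtrsim1/s$ on $[R-s',R]$. Property (P) holds with $U_1$ and $U_2$ the first and last thirds of this interval.

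Taking $f=\mathbf 1_{\{r>R-s'/2\}}$ and then $f(r)=r$ in (13), we obtain
$$\mathrm{TV}(p_t,p_{t'})\gtrsim\delta s,\qquad W_2(p_t,p_{t'})\gtrsim\delta s^2 .$$
So (4) holds for $\mathrm{TV}$ with $\delta=C\varepsilon/s$, and for $W_2$ with $\delta=C\varepsilon/s^2$. Both values lie in $[d^{-q'},1/s]$ when $d\ge d_0$ and $d^{-q}\le\varepsilon\le\varepsilon_0$. Lemma 5.1 yields $\mathsf N_{\rm TV}\gtrsim s^2/\varepsilon^2$ and $\mathsf N_W\gtrsim s^4/\varepsilon^2$, uniformly in $\beta$.

**Step 3: A profile with two wells.** Fix $\beta>1$ and allow constants to depend on it, so that $s\asymp\sqrt d$. Set
$$\eta:=\min\{\beta-1,\tau\},\qquad b:=\eta R/12,\qquad H:=\eta b^2/8\asymp d .$$
Choose $v''=0$ on $(r_0,R-2b)$. On $[R-2b,R]$, define $v$ by
$$F_0(r)=H\,(1-z^2)^2,\qquad z:=\frac{r-(R-b)}b\in[-1,1].$$
On this interval $F_0''\in[-\eta/2,\eta]$, so (11) gives $v''=F_0''-n/r^2\in[-1-\eta,0]$. Also $F_0'(R)=0$. Hence $v$ extends to an admissible profile.

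Both $F_0$ and $F_0'$ vanish at $R-2b$ and at $R$, and $F_0''\ge1$ outside $[R-2b,R]$. Let $D(r)$ be the distance from $r$ to $\{R-2b,R\}$. Then $F_0\ge\eta D^2/8$ everywhere, and $F_0\le\eta D^2/2$ on $[R-2b,R]$. Thus $\int e^{-F_0}\asymp1$, and (P) holds with
$$U_1=[R-2b,R-2b+1],\qquad U_2=[R-1,R].$$
On $U_0:=(R-3b/2,R-b]$ we have $F_0\ge9H/16$. By (12), $p_t(U_0)\le e^{-cd}$ for $|t|\le2\delta\le2/s$.

Let $t,-t'\in[\delta/2,2\delta]$, and consider any coupling of $r\sim p_t$ and $r'\sim p_{t'}$. By (13) with $f=\mathbf 1_{\{r>R-b\}}$,
$$\mathbb P\bigl(r'>R-b,\ r\le R-\tfrac32b\bigr)\ge\mathbb E_{p_{t'}}f-\mathbb E_{p_t}f-p_t(U_0)\ge c\,\delta\sqrt d-e^{-cd}.$$
On this event $r'-r\ge b/2\asymp\sqrt d$. For $\delta\ge d^{-q'}$ and large $d$, we conclude that
$$W_2^2(p_t,p_{t'})\gtrsim\delta\,d^{3/2}.$$
Thus (4) holds with $\delta=C\varepsilon^2/d^{3/2}$, which lies in $[d^{-q'},1/s]$ for large $d$. Lemma 5.1 gives $\mathsf N_W\gtrsim d^3/\varepsilon^4$. ∎

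### C.4 Proof of Proposition 5.3 and the lower bound in Theorem 3.5

Apply Lemma 5.1 with $q'=q+1$ and $a(r):=\gamma\lambda R\,\psi(r/R)$. By (10), a small constant $\gamma\le1$ ensures $\|\nabla^2(ag)\|_{\rm op}\le\lambda$. Hence $\mathcal H$ is contained in the class of the proposition.

Suppose that $\delta\le1/(\lambda R)$ and $|t|\le2\delta$. Then $p_t\ge e^{-2}p_0$, and for large $d$,
$$-\frac{\mathrm d}{\mathrm dt}\mathbb E_{p_t}\psi(r/R)=\gamma\lambda R\operatorname{Var}_{p_t}\psi(r/R)\ge e^{-2}\gamma\lambda R\operatorname{Var}_{p_0}\psi(r/R)\gtrsim\lambda R .$$
As $0\le\psi\le1$, it follows that $\mathrm{TV}(p_t,p_{t'})\gtrsim\delta\lambda R$ for $t,-t'\in[\delta/2,2\delta]$. So (4) holds with $\delta=C\varepsilon/(\lambda R)$. The hypotheses ensure that $d^{-q'}\le\delta\le1/(\lambda R)\le1$, and the proposition follows.

For Theorem 3.5, take the flat profile of Appendix C.3 built for the parameters $\ell$ and $L=\beta=2$. Its Hessian has norm at most $2$. The function $F_0$ is constant on $[r_0,R]$, and $F_0''\ge1$ elsewhere. Hence $r/R$ converges to the uniform law on $[1-\tau,1]$.

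Choose a nonzero $\psi$ supported in $(1-\tau,1)$. For the actual smoothness constant $L\ge4$, take $\lambda=L/2$. The perturbations are supported inside the ball, and the total Hessian has norm at most $2+L/2\le L$. The class of Proposition 5.3 is therefore contained in $\mathcal V_L$, which gives $\mathsf N_{\rm TV}\gtrsim L^2d/\varepsilon^2$. ∎

### C.5 Proof of Proposition 5.4

The first claim is the exponential decay of relative entropy implied by the log-Sobolev inequality of Proposition 3.2(3).

For the second, take $V(x)=v(\|x\|)$ with the two-well profile of Appendix C.3, so that $F=F_0$. Define
$$f(r):=\int_r^\infty e^{F_0(y)}\min\{1,(R-y)_+\}\,\mathrm dy .$$
This function is nonnegative and locally $C^{1,1}$. Almost everywhere,
$$f''-F_0'f'=e^{F_0}\mathbf 1_{(R-1,R)}\le2 .$$
For large $d$, we also have $f(R-b)\ge e^{H-1}$, and $f(r)\le b\,e^{9H/16}$ for $r\ge R-b/2$.

Start the diffusion at any $r\ge R-b/2$, and stop it when it reaches $R-b$. By Itô's formula, the probability that it is stopped before time $T$ is at most
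$$\frac{f(r)+2T}{f(R-b)}\le\bigl(b\,e^{9H/16}+2T\bigr)\,e^{1-H}.$$
This is at most $e^{-cd}$ for $T\le e^{H/2}$. By Gaussian concentration, $\rho(\|x\|<R-b/2)\le e^{-cd}$. Therefore $\mu_T(\|x\|\le R-b)\le2e^{-cd}$ for all such $T$, whereas $\pi^\star_{\rm rad}(\|x\|\le R-b)\ge p_0(U_1)\gtrsim1$. Since $H\asymp d$, the claim follows. ∎
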